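\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbf p}
\newcommand{\rv}{\mathbf r}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\polylog}{\mathsf{polylog}}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}

\title{Local Graph Diffusions from Disk: Space versus Block Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering algorithms diffuse probability mass from a seed vertex and touch only a small part of the graph, but they are usually analyzed with the whole graph in memory. We study how many disk blocks a diffusion must read. Consider PageRank with teleportation parameter $\alpha$ and degree-normalized error $\eps$, where $C\eps^2\le\alpha\le 1/(C\log(1/\eps))$. We construct graphs of maximum degree 3 on which, up to logarithmic factors, $\sqrt\alpha/(s\eps)+1/(\eps B)$ reads of $B$-word blocks are necessary. This holds for every layout that stores vertex labels uncoded and uses $s$ times the space of the graph. Similar lower bounds hold for lazy walks and heat kernels. With one copy of the graph, a variant of PageRank-Nibble matches the bound up to logarithmic factors. If locating blocks is free, the bound is tight for all $s$ and $B$, up to factors polylogarithmic in $1/\eps$ and the graph size. Finally, we show that the first term survives arbitrary coding with very small redundancy, but that linear-space codes with very large blocks beat it polynomially.
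\end{abstract}

\section{Introduction}
Given a graph and a seed vertex, a local clustering algorithm looks for a set of low conductance near the seed, at a cost that depends little or not at all on the size of the graph. The standard algorithms approximate a lazy random walk~\cite{ST}, PageRank~\cite{ACL}, or a heat kernel~\cite{KG,CS}, and then round the vector with a sweep cut. Shun, Roosta-Khorasani, Fountoulakis, and Mahoney~\cite{SRFM} parallelized four of these algorithms in shared memory. They pointed out that a few queries cannot amortize the cost of loading the graph, and they proposed local traversal from disk as future work.

The in-memory cost of PageRank is now well understood. PageRank-Nibble (PR-Nibble) takes $O(1/(\alpha\eps))$ work~\cite{ACL,SRFM}. Recent algorithms reduce this to $\widetilde O(1/(\sqrt\alpha\,\eps))$~\cite{CWY,Zhou}, and to $\eps^{-1-o(1)}$ with idealized linear solves~\cite{LXYZ}. The optimal number of adjacency-list queries is $\Theta(1/\eps)$~\cite{CWY}. On disk these results leave a large gap. They give an upper bound of $O(1/\eps)$ reads, while the size of the output forces only $\Omega(1/(\eps B))$. Moreover, whoever writes the disk knows the whole graph and can reorder and replicate it freely.

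\emph{This paper determines how much reordering and replication can help.} For $C\eps^2\le\alpha\le1/(C\log(1/\eps))$, we show that the worst-case number of blocks that a PageRank query needs, when the disk may hold $s$ times the graph, is
\[
1+\frac{\sqrt\alpha}{s\eps}+\frac1{\eps B}
\]
up to factors polylogarithmic in $1/\eps$ and the graph size. Thus, however large the blocks are, the middle term falls only in proportion to the space used. The dependence on $\alpha$ is also the reverse of that in the work bound: a longer diffusion needs fewer reads.

This statement is in the indexability model~\cite{HKMPS}, where labels are stored uncoded and locating a block is free. The lower bound (Theorem~\ref{thm:lower}) also covers lazy walks and heat kernels. The upper bound for general $s$ is Theorem~\ref{thm:rep}. For a single copy we give an explicit algorithm that locates its own blocks (Theorem~\ref{thm:paged}). It runs on adjacency lists stored in depth-first order, keeps the work bound of~\cite{SRFM}, and makes $O(1+\sqrt{\alpha\log(1/\eps)}/\eps+1/(\eps B))$ reads. To our knowledge, these are the first worst-case bounds to improve on either side of the gap.

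We also examine the assumption that labels are uncoded. For deterministic queries it can be dropped when the redundancy is very small (Theorem~\ref{thm:succinct}). It cannot be dropped in general: with very large blocks, a linear-space code needs only $O(\eps^{-1/j})$ reads, for any fixed $j$ (Theorem~\ref{thm:code}). All of our lower bounds concern the diffusion vector, and do not apply to methods that find clusters by other means.

\section{Preliminaries}
\myparagraph{Graph Notation} The graph $G$ is simple, connected, undirected, and unweighted, with $n\ge2$ vertices and $m$ edges. We write $d(v)$ for the degree of $v$, $D$ for the diagonal degree matrix, $L$ for the Laplacian, and $\delta_x$ for the indicator vector of $x$. The difference of a function $g$ across an edge, under a fixed orientation, is $\nabla g$.

\myparagraph{Diffusions} A lazy walk stays put with probability $1/2$ and otherwise moves to a random neighbor. We consider three diffusions, each with a \defn{time scale} $T$. The \defn{lazy walk} diffusion takes exactly $T$ steps. The \defn{heat kernel} with parameter $T/2$ takes a Poisson number of lazy steps with mean $T$. \defn{PageRank} stops with probability $\alpha=1/T\le1/2$ before each lazy step.

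Let $f_x(v)$ be the probability that the diffusion from $x$ ends at $v$, divided by $d(v)$. Since the walk is reversible,
\begin{equation}\label{eq:sym}
f_x(v)=f_v(x),\qquad \sum_v d(v)f_x(v)=1.
\end{equation}
For $\eps\le1/2$, an \defn{$\eps$-approximation} is a vector $\p$ with $|\p[v]/d(v)-f_x(v)|\le\eps$ for all $v$. We require only this error bound, and not the stronger condition that every residual be small. A vertex $v$ is \defn{heavy} for $x$ if $f_x(v)>\eps$. Every $\eps$-approximation is non-zero on every heavy vertex.

For PageRank, let $\tau=(1-\alpha)/(2\alpha)\ge1/2$ and $M=D+\tau L$. Then
\begin{equation}\label{eq:M}
Mf_x=\delta_x,\qquad \langle g,Mh\rangle=\sum_y d(y)g(y)h(y)+\tau\sum_e\nabla g\,\nabla h.
\end{equation}
If $g$ attains a positive maximum at $y$, then $(Mg)(y)>0$. We call this the \defn{maximum principle}. It implies that $f_x$ is largest at $x$.

\myparagraph{Disk Model} One read transfers a block of $B$ words~\cite{AV}, and a word has at least $\log_2(2n)$ bits. Internal memory holds whatever a query reads, and arithmetic is exact. Each vertex has a one-word \defn{label}, such as an external identifier. A query must report the label of every vertex in the support of its output.

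A \defn{layout} is a collection of blocks, each containing at most $B$ labels. It has \defn{replication} $s$ if it contains at most $2sm$ labels in total, which is the size of $s$ copies of the adjacency lists. A query can report a label only after reading a block that contains it. Let $t(x)$ be the least number of blocks that together contain the labels of all vertices heavy for $x$. Every correct execution, deterministic or randomized, makes at least $t(x)$ reads. This remains true if the query is given the unlabeled graph and the location of every label for free.

\myparagraph{Ramanujan Graphs} For every $N=6\cdot2^j$ there is a simple, connected, 3-regular bipartite graph on $N$ vertices whose adjacency eigenvalues, apart from $3$ and $-3$, lie in $[-2\sqrt2,2\sqrt2]$. These graphs are iterated 2-lifts of $K_{3,3}$~\cite{MSS}.

\section{Lower Bounds}
We use expanders whose edges have been stretched into paths. The paths are short enough that the diffusion spreads over many of them. Expansion then prevents any block from being very useful to many seeds.

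Throughout this section, let $K=1/(\eps\sqrt T)$, which is $\sqrt\alpha/\eps$ for PageRank. For a sufficiently large absolute constant $C$, we assume that
\begin{equation}\label{eq:range}
K\ge C,\qquad T\ge\begin{cases}C\log K&\text{for PageRank,}\\ C\log^2K&\text{for the lazy walk and the heat kernel.}\end{cases}
\end{equation}

\subsection{The Hard Graphs}
Let $r$ be the largest integer with $2^r\sqrt r\le c_0K$. Here $c_0\le1/2$ is a small absolute constant, chosen before $C$. Let $R=r+2$ and $k=3\cdot2^{r-1}$, and let $\ell$ be the smallest odd integer that is at least $\sqrt{T/(6R)}$. Then
\begin{equation}\label{eq:par}
r=\Theta(\log K),\qquad k=\Theta(K/\sqrt r),\qquad \ell=\Theta(\sqrt{T/r}),\qquad k\ell=\Theta(1/(\eps r)).
\end{equation}

Take one of the Ramanujan graphs $H$, on $N$ vertices, and form $G$ by replacing each edge with a path of $\ell$ edges. We call the vertices of $H$ \defn{branch vertices}. The \defn{cell} $V_z$ of a branch vertex $z$ consists of the vertices at distance less than $\ell/2$ from $z$. The cells partition $G$, each has $n/N=(3\ell-1)/2\ge\ell$ vertices, and $2m=3N\ell$.

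Let $A_r(x,z)$ count the non-backtracking walks of length $r$ from $x$ to $z$ in $H$. The matrix $A_r$ is symmetric and has row sums $k$.

\begin{lemma}\label{lem:heavy}
If $A_r(x,z)>0$, then every vertex of $V_z$ is heavy for $x$.
\end{lemma}
\begin{proof}
The universal cover of $G$ is the infinite 3-regular tree with each edge stretched in the same way. Root it at a preimage of $x$, and let $F$ be the degree-normalized diffusion from the root. Walks on the cover project to walks on $G$, so $f_x(v)\ge F(u)$ for every preimage $u$ of $v$.

The function $F$ depends only on the distance from the root, and is non-increasing in it. Indeed, if a normalized distribution $g$ has this property, then after one lazy step its value is at least $(g(i)+g(i+1))/2$ at distance $i$, and at most this at distance $i+1$.

Let $Z$ be the last branch vertex that the walk on the cover visits, and let $|Z|$ be its depth in the unstretched tree. We will show that
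\begin{equation}\label{eq:depth}
\Pr\big[|Z|\in\{R,R+1\}\big]=\Omega(1/r).
\end{equation}
On this event the walk ends at a distance between $(r+1)\ell$ and $(r+4)\ell$, in a set of volume $O(\ell2^r)$. By monotonicity, everywhere within distance $(r+1)\ell$ we have
\[
F=\Omega\Big(\frac1{r\ell2^r}\Big)=\Omega\Big(\frac1{2^r\sqrt{rT}}\Big)=\Omega(\eps/c_0).
\]
This exceeds $\eps$ when $c_0$ is small. Every vertex of $V_z$ has a preimage within that distance, so the lemma follows from~\eqref{eq:depth}.

A \emph{crossing} starts at a branch vertex and ends when the walk first reaches a different one. Its duration $\xi$ is distributed as the time a lazy walk on the integers takes to reach $\pm\ell$ from $0$. Thus $\xi$ has mean $2\ell^2$ and variance $O(\ell^4)$, and Kolmogorov's inequality gives $\Pr[\xi\le\ell^2]\le1/2$. By symmetry, the destination of a crossing is uniform and independent of its duration. Hence $Z=S_\nu$, where $S$ is a simple random walk on the 3-regular tree, and the number $\nu$ of completed crossings is independent of $S$.

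For PageRank, $\Pr[\nu=j]=(1-\beta)\beta^j$ with $\beta=\mathbb E(1-\alpha)^\xi$. Since $\alpha\ell^2=\Theta(1/r)$, we have
\[
\beta\ge(1-\alpha)^{2\ell^2}=e^{-O(1/r)},\qquad 1-\beta\ge\tfrac12\big(1-(1-\alpha)^{\ell^2}\big)=\Omega(1/r).
\]
The depth of $S$ has drift at least $1/3$, so the first time $\zeta$ at which it equals $R$ has mean at most $3R$. By Jensen's inequality, $\Pr[\nu=\zeta]\ge(1-\beta)\beta^{3R}=\Omega(1/r)$.

For the other two diffusions, $\ell=\Omega(\sqrt R)$ by~\eqref{eq:range}. With probability at least $0.9$, the number of steps is $T+O(\sqrt T)=6R\ell^2+O(\ell^2\sqrt R)$. Chebyshev's inequality, applied to sums of crossing times, then gives $\nu=3R+O(\sqrt R)$ with probability at least $1/2$. Fix such a value $j$ of $\nu$. Let $R'\in\{R,R+1\}$ have the parity of $j$, and let $i=(j+R')/2$. Counting only the walks that never return to the root, the ballot theorem gives
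\[
\Pr[|S_j|=R']\ge\frac{R'}j\binom ji(2/3)^i(1/3)^{j-i}.
\]
Since $i=2j/3+O(\sqrt j)$, this is $\Omega(1/\sqrt r)$ by the de Moivre--Laplace theorem.
\end{proof}

The next lemma is an eigenvalue bound on expansion, in the manner of Tanner~\cite{Tanner}.

\begin{lemma}\label{lem:spec}
If $w\in[0,1]^N$ and $\|w\|_1\le N/k$, then $\|A_rw\|_2^2\le5r^2k\|w\|_1$.
\end{lemma}
\begin{proof}
Let $A$ be the adjacency matrix of $H$. Then $A_1=A$, $A_2=A^2-3I$, and $A_{i+1}=AA_i-2A_{i-1}$ for $i\ge2$. Solving the recurrence, an eigenvalue $2\sqrt2\,y$ of $A$ gives the eigenvalue $2^{r/2}(U_r(y)-U_{r-2}(y)/2)$ of $A_r$, where $U_i$ is the Chebyshev polynomial of the second kind. For $|y|\le1$ we have $|U_i(y)|\le i+1$, so the square of this eigenvalue is at most $4r^22^r\le3r^2k$. The two remaining eigenvalues have absolute value $k$, and their unit eigenvectors have entries $\pm N^{-1/2}$. Hence
\[
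\|A_rw\|_2^2\le3r^2k\|w\|_2^2+2k^2\|w\|_1^2/N\le5r^2k\|w\|_1.\qedhere
\]
\end{proof}

\subsection{Layouts with Replication}
\begin{theorem}\label{thm:lower}
Fix one of the three diffusions and assume~\eqref{eq:range}. For every $B\ge1$ and $n_0\ge B/\eps$, there is a graph with $\Theta(n_0)$ vertices and maximum degree 3 such that, in every layout with replication $s$, at least half of the degree-3 seeds $x$ satisfy
\[
t(x)=\Omega\left(\frac1{\log^3K}\Big(\frac1{s\eps\sqrt T}+\frac1{\eps B}\Big)\right).
\]
\end{theorem}
\begin{proof}
Take the smallest admissible $N\ge\max\{Bk,n_0/\ell\}$. By~\eqref{eq:par}, $n_0\le n=O(n_0)$. For a block $X$, let $w_X(z)$ be the fraction of the cell $V_z$ whose labels are in $X$. Then
\[
\|w_X\|_1\le B\le N/k,\qquad \sum_X\|w_X\|_1\le 2sm/\ell=3sN.
\]

Fix a branch vertex $x$ and a set $\mathcal X$ of $t(x)$ blocks that covers its heavy vertices. By Lemma~\ref{lem:heavy}, $\sum_{X\in\mathcal X}w_X(z)\ge1$ whenever $A_r(x,z)>0$. Therefore $k\le\sum_{X\in\mathcal X}(A_rw_X)(x)$. The Cauchy--Schwarz inequality gives
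\[
\frac{k^2}{t(x)}\le\sum_X(A_rw_X)(x)^2,
\]
where we have extended the sum to all blocks. Summing over $x$ and applying Lemma~\ref{lem:spec} gives $\sum_xk^2/t(x)\le15r^2ksN$. By Markov's inequality, at least half of the branch vertices have $t(x)\ge k/(30r^2s)$.

For the second term, Lemma~\ref{lem:spec} gives $\|A_r\delta_x\|_2^2\le5r^2k$, while $\|A_r\delta_x\|_1=k$. So $A_r\delta_x$ has at least $k/(5r^2)$ non-zero entries. Each of them contributes at least $\ell$ heavy vertices, and so $t(x)\ge k\ell/(5r^2B)$. Substituting~\eqref{eq:par} into the two bounds completes the proof.
\end{proof}

\subsection{Arbitrary Encodings}
An \defn{encoding with redundancy $\gamma$} is any map from the $n$ labels, which are arbitrary words, to the contents of a fixed set of at most $(1+\gamma)n/B$ blocks. The query knows the unlabeled graph, may read adaptively, and must determine the label of each heavy vertex. We combine Lemma~\ref{lem:spec} with the cell-erasure technique used in~\cite{Gol,PTW}.

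\begin{theorem}\label{thm:succinct}
Take the graph of Theorem~\ref{thm:lower} with $n_0\ge B/\eps^3$. For every encoding with redundancy $\gamma>0$, a deterministic query algorithm needs $\Omega(\min\{1/\gamma,\,K/\log^{5/2}K\})$ reads in the worst case.
\end{theorem}
\begin{proof}
We may assume that $\gamma\le1$. Suppose that every query makes at most $t$ reads, where $1\le t\le k/(80r^2)$. We show that $\gamma\ge1/(4t)$.

Fix the labels, and let $Y_X$ be the set of branch seeds that read block $X$. Then $\sum_X|Y_X|\le tN$. Call $X$ \emph{popular} if $|Y_X|>N/k$. At most $tk$ blocks are popular. Mark each block independently with probability $\lambda=1/(2t)$, and erase the marked blocks that are not popular. A cell $V_z$ is \emph{lost} if every $x$ with $A_r(x,z)>0$ reads an erased block.

Let $\beta_X=A_r\mathbf 1_{Y_X}/k$, so that $\sum_X\beta_X(z)\le t$. If $V_z$ is lost, then $\sum_{X\text{ erased}}\beta_X(z)\ge1$. This sum has mean at most $1/2$. By Chebyshev's inequality and Lemma~\ref{lem:spec}, the expected number of lost cells is at most
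\[
4\lambda\sum_{X\text{ not popular}}\|\beta_X\|_2^2\le20\lambda r^2tN/k\le\lambda N/4.
\]

We now describe the labels to a decoder that knows the marks. We send the unmarked blocks, then the popular blocks with their addresses (padded to $2tkB$ words), and then the labels of the lost cells. The decoder simulates each query until it finishes or asks for a missing block. This identifies the lost cells and, by Lemma~\ref{lem:heavy}, recovers all other labels. For fixed marks the description is prefix-free, so for uniformly random labels its expected length is at least $n$ words. Hence
\[
n\le(1-\lambda)(1+\gamma)n+2tkB+\lambda n/4.
\]
Since $n\ge Bk^3\ge16t^2kB$, the middle term is at most $\lambda n/4$. It follows that $\gamma\ge\lambda/2$.
\end{proof}

\section{Upper Bounds}
We first match Theorem~\ref{thm:lower} for PageRank with one copy of the graph, and then with any replication. The last subsection shows what coding can do.

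\subsection{PR-Nibble from Disk}
PR-Nibble opens a vertex as soon as its residual reaches a threshold. We instead wait until a whole page of vertices has collected enough residual. This is safe because PageRank has small total variation along a depth-first order.

\myparagraph{Layout} Concatenate the adjacency lists in depth-first preorder, forming an array of $2m$ slots. Each slot stores the offset and degree of one neighbor, and the first slot of a list also stores its owner's label. We call the list and label of $v$ its \defn{record}. A table gives the offset and degree of the seed in $O(1)$ reads. Nothing in this layout depends on $\alpha$, $\eps$, or $B$.

\myparagraph{Pages} Let $\theta=\eps/6$. If $2m\le1/\theta$, we read the whole array and run PR-Nibble. Otherwise let
\[
\ell=\Big\lceil\min\big\{\sqrt{\tau/\ln(1/\theta)},\,1/\theta\big\}\Big\rceil\le2m.
\]
Cut the array into windows of $\ell$ slots, adding any remainder to the last window. A vertex of degree greater than $\ell$ forms its own \defn{page}, whose weight is its degree. The other vertices whose lists start in a given window form a page of weight $\ell$. A page $P$ of weight $\wt(P)$ lies within $3\wt(P)$ consecutive slots. The page of a vertex can be computed from its offset and degree.

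The next proof uses Moser's logarithmic test function~\cite{Moser}.

\begin{lemma}\label{lem:pages}
For every vertex $v$, $\sum_P\wt(P)\max_{y\in P}(f_v(y)-\theta)_+\le4$.
\end{lemma}
\begin{proof}
Let $g=(f_v-\theta)_+$ and $\psi=\ln(1+g/\theta)$. For an edge $e$, let $\bar f_e$ be the larger value of $f_v$ at its endpoints. The differences $\nabla f_v$, $\nabla g$, and $\nabla\psi$ never have opposite signs. Also $|\nabla f_v|\ge|\nabla g|$ and $|\nabla\psi|\ge|\nabla g|/\bar f_e$. By~\eqref{eq:M},
\[
\tau\sum_e(\nabla g)^2/\bar f_e\le\langle\psi,Mf_v\rangle=\psi(v)\le\ln(1/\theta).
\]
By~\eqref{eq:sym}, $\sum_e\bar f_e\le1$. So Cauchy--Schwarz gives $\sum_e|\nabla g|\le\sqrt{\ln(1/\theta)/\tau}$.

Give each slot the value of $g$ at its owner. These values sum to at most 1. The tree paths between consecutive vertices in preorder use each edge at most twice, so the total variation along the array is at most $2\sum_e|\nabla g|$. In any window, $\ell$ times the maximum is at most the sum of the values plus $\ell-1$ times their variation. The pages of weight $\ell$ therefore contribute at most $1+2(\ell-1)\sum_e|\nabla g|\le3$. The high-degree pages contribute at most $\sum_yd(y)g(y)\le1$.
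\end{proof}

The algorithm is shown in Figure~\ref{alg}. It uses the optimized parallel push of~\cite{SRFM}. A push at $v$ removes the residual that $v$ held at the start of the step, adds a $1/(1+\tau)$ fraction of it to $\p[v]$, and divides the rest equally among the neighbors.

\begin{figure}[ht]
\begin{algorithmic}[1]
\State $\p=\{\}$, $\rv=\{(x,1)\}$, and no page is loaded
\Loop
\For{each unloaded page $P$ with $\sum_{y\in P}\rv[y]\ge\theta\wt(P)$, in parallel}
\State load $P$ from disk
\State freeze $\theta\wt(P)$ of its residual, removing it proportionally from $\rv$
\EndFor
\State Frontier $=\{v\text{ in a loaded page}\mid\rv[v]\ge\theta d(v)\}$
\If{Frontier is empty} \Return $\p$
\EndIf
\State push from all vertices of Frontier in parallel
\EndLoop
\end{algorithmic}
\caption{Pseudocode for paged PR-Nibble.}\label{alg}
\end{figure}

\begin{theorem}\label{thm:paged}
On the depth-first layout, which has $O(m)$ words, paged PR-Nibble returns an $\eps$-approximation of PageRank using
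\[
O\left(1+\frac{\sqrt{\alpha\log(1/\eps)}}\eps+\frac1{\eps B}\right)
\]
reads, $O(B+1/\eps)$ words of memory, and $O(1/(\alpha\eps))$ arithmetic and sparse-set operations. A sweep cut on the output needs no further reads.
\end{theorem}
\begin{proof}
Let $\mathbf z$ be the frozen residual. Pushing and freezing keep all three vectors non-negative and preserve
\[
MD^{-1}\p+\rv+\mathbf z=\delta_x,\qquad\|\p\|_1+\|\rv\|_1+\|\mathbf z\|_1=1.
\]
So the loaded pages have total weight at most $1/\theta$, which also bounds the memory. Each page has weight at least $\ell$ and costs $O(1+\wt(P)/B)$ reads. The total is $O(1/(\theta\ell)+1/(\theta B))$, as claimed.

A push at $v$ adds at least $\alpha\theta d(v)$ to $\p$, so the pushes cost $O(1/(\alpha\eps))$ operations. We keep the page totals in a sparse set, and test only the pages and vertices that have just received residual or been loaded. The records of the support of $\p$ are all loaded, and they suffice for the sweep cut.

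It remains to bound the error. By the invariant and~\eqref{eq:sym},
\[
f_x(v)-\p[v]/d(v)=\sum_y(\rv[y]+\mathbf z[y])f_v(y)\ge0.
\]
At termination, $\rv[y]<\theta d(y)$ on loaded pages, and this residual contributes at most $\theta$. The rest of $\rv+\mathbf z$ has total mass at most 1, and mass at most $\theta\wt(P)$ on each page $P$. Using $f_v\le\theta+(f_v-\theta)_+$ and Lemma~\ref{lem:pages}, it contributes at most $\theta+4\theta$. The error is therefore at most $6\theta=\eps$.
\end{proof}

\myparagraph{Example} Take a long path, and let $\alpha$ be a large constant times $\eps^2$. A seed has $\Theta(1/\eps)$ heavy vertices, and fetching their lists separately takes $\Theta(1/\eps)$ reads. Paged PR-Nibble loads $O(\sqrt{\log(1/\eps)})$ pages. The proof above shows that, for this $\alpha$, the same page bound holds on every graph.

\subsection{PageRank with Replication}
To use more space, we scatter copies of each record along an Euler tour, and let each seed read a random set of tour segments. The record of $v$ is placed most densely where $f_v$ is large or changes quickly. The energy identity~\eqref{eq:M} then makes a seed meet the copies of its heavy vertices.

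\begin{theorem}\label{thm:rep}
For every graph, all $\alpha,\eps\le1/2$, and all $s,B\ge1$, there is a layout of $O(sm)$ words, depending on these parameters, with the following property for PageRank. For every seed, the records of all heavy vertices lie in
\[
\Big(1+\frac{\sqrt\alpha}{s\eps}+\frac1{\eps B}\Big)\polylog(m/\eps)
\]
blocks, which form $(1+\sqrt\alpha/(s\eps))\polylog(m/\eps)$ contiguous runs. These blocks determine an $\eps$-approximation.
\end{theorem}

The theorem does not charge for finding the runs. When $s^2\ge\sqrt\alpha/\eps$, we can store their addresses with each seed, increasing the space by only a polylogarithmic factor.

\myparagraph{The Tour} In this subsection let $\ell=\sqrt\tau$, $\eta=\eps/(2m)$, and $\Lambda=8(1+\ln(2/\eta))$. Fix a closed walk that traverses each edge once in each direction. For a positive function $g$ and a step $i$ with endpoints $a$ and $b$, define
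\[
\bar g_i=\max\{g(a),g(b)\},\qquad\rho_i^g=|g(a)-g(b)|/\bar g_i,\qquad\kappa_i^g=1+\tau(\rho_i^g)^2\ge2\ell\rho_i^g.
\]
We identify step $i$ with $[i,i+1)$, so that these quantities are step functions on $[0,2m)$.

\begin{lemma}\label{lem:energy}
Let $g$ and $h$ take values in $[\eta,2]$, with $Mg\ge0$ and $Mh\ge0$. Let $E=\langle g,Mh\rangle$ and $w_i=\bar g_i\bar h_i$. Then:
\begin{enumerate}
\item[(a)] $\sum_iw_i\kappa_i^g\le\Lambda E$ and $\sum_iw_i\kappa_i^h\le\Lambda E$.
\item[(b)] The total variation of $w$ is at most $2\Lambda E/\ell$.
\item[(c)] For $Q=\{i\mid\kappa_i^h\le4\Lambda^2\kappa_i^g\}$, we have $\sum_{i\in Q}w_i\kappa_i^h\ge E/(4\Lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Phi(a)=a(1+\ln(2/a))$. On $(0,2]$ we have $\Phi'\ge0$, $\Phi(a)=a\Phi'(a)+a$, and $\Phi''(a)=-1/a$. Taylor's theorem gives
\[
(M\Phi(g))(y)\ge\Phi'(g(y))(Mg)(y)+d(y)g(y)+\tau\sum_{z\sim y}\frac{(g(y)-g(z))^2}{2\max\{g(y),g(z)\}}.
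\]
The first term is non-negative. Multiply by $h(y)$ and sum over $y$. Since each edge gives two steps,
\[
\sum_yd(y)g(y)h(y)+\frac\tau4\sum_iw_i(\rho_i^g)^2\le\langle\Phi(g),Mh\rangle\le\Lambda E/8.
\]
The last inequality uses $\Phi(g)\le\Lambda g/8$ and $Mh\ge0$. Next, $Mg\ge0$ implies $\sum_{z\sim y}g(z)\le(1+1/\tau)d(y)g(y)\le3d(y)g(y)$. Hence
\[
\sum_iw_i\le2\sum_{e=\{a,b\}}(g(a)+g(b))(h(a)+h(b))\le8\sum_yd(y)g(y)h(y).
\]
Together these give the first bound, and the second is symmetric.

(b) At either endpoint $y$ of step $i$, we have $0\le w_i-g(y)h(y)\le w_i(\rho_i^g+\rho_i^h)$. Consecutive steps share an endpoint, so the variation is at most $2\sum_iw_i(\rho_i^g+\rho_i^h)$. Now use $\kappa\ge2\ell\rho$ and (a).

(c) By~\eqref{eq:M}, $E\le\sum_iw_i(1+\tau\rho_i^g\rho_i^h)\le\sum_iw_i\sqrt{\kappa_i^g\kappa_i^h}$. The steps outside $Q$ contribute at most $\sum_iw_i\kappa_i^h/(2\Lambda)\le E/2$. By Cauchy--Schwarz and (a), $(E/2)^2\le\Lambda E\sum_{i\in Q}w_i\kappa_i^h$.
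\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
If $2m<1/\eps$, we read the whole graph. If $\ell>1/\eps$ or $s<\Lambda^7$, the pages loaded in Theorem~\ref{thm:paged} suffice. So assume that $\ell\le1/\eps\le2m$ and $s\ge\Lambda^7$. Set
\[
\sigma=\min\{s/\Lambda^7,\,1/(\eps\ell)\}\ge1,\qquad\theta=\sigma\eps,\qquad\theta'=1/(\sigma\ell).
\]
Then $\theta,\theta'\ge\eps$ and $\theta\theta'\ell=\eps$. For a seed $x$ and a vertex $v$, let
\[
g=\min\{f_x,\theta\}+\eta\le2\theta,\qquad h=\min\{f_v,\theta'\}+\eta\le2\theta'.
\]
The condition $Mg\ge0$ holds for positive constants and is preserved by minima and sums. So Lemma~\ref{lem:energy} applies to $g$ and $h$. Applying it also to each of them paired with the constant function 1 gives
\begin{equation}\label{eq:mass}
\sum_i\bar g_i\kappa_i^g\le2\Lambda,\qquad\sum_i\bar h_i\kappa_i^h\le2\Lambda,\qquad\sum_i|\bar g_{i+1}-\bar g_i|\le4\Lambda/\ell.
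\end{equation}

\emph{The energy.} We claim that
\begin{equation}\label{eq:E}
E\le f_x(v)+3\eta,\qquad\text{and}\qquad E\ge\eps/(3\Lambda)\ \text{ if $v$ is heavy for $x$}.
\end{equation}
The first part follows from $E\le\langle f_x+\eta,Mh\rangle=h(x)+\eta\sum_yd(y)h(y)$.

For the second, let $u=(f_x-\theta)_+$ and $u'=(f_v-\theta')_+$. Suppose that some edge meets the supports of both. Then $\max_iw_i\ge\theta\theta'=\eps/\ell$. Part (a) of the lemma gives $\min_iw_i\le\Lambda E/(2m)\le\Lambda E/\ell$, so part (b) gives $\max_iw_i\le3\Lambda E/\ell$. Hence $E\ge\eps/(3\Lambda)$.

Otherwise the supports are disjoint and $\langle u,Mu'\rangle=0$. Dropping the non-negative terms that involve $\eta$,
\[
E\ge\langle f_x-u,M(f_v-u')\rangle=f_x(v)-u(v)-u'(x).
\]
If $u$ or $u'$ is identically zero, this is at least $\min\{f_x(v),\theta,\theta'\}\ge\eps$. If neither is, then $u(x)>0$ and $u'(v)>0$ by the maximum principle. So $u(v)=u'(x)=0$ and $E\ge f_x(v)$. This proves~\eqref{eq:E}.

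\emph{One array.} For each $v$, place copies of its record at the points of a Poisson process on $[0,2m)$ with density $\sigma\bar h\kappa^h$. This density does not depend on the seed. Store all copies in order of position. By~\eqref{eq:mass}, the expected size is $O(\Lambda\sigma m)$.

For a seed $x$, cut $[0,2m)$ into consecutive intervals on which $\kappa^g$ has integral $\ell$, with the last one possibly having less. Split each interval into at most three \emph{pieces}: a partial step at either end, and the whole steps between them. Over those whole steps $\sum\rho_i^g\le1/2$. Thus $\bar g$ varies by a factor of at most 2 on every piece. The seed selects each piece $J$ independently with probability $\pi_J=\max_J\bar g/(2\theta)$, and reads the copies in it. Everywhere on $J$,
\begin{equation}\label{eq:pi}
\bar g/(2\theta)\le\pi_J\le\bar g/\theta.
\end{equation}

\emph{Its cost.} On every interval but the last, the maximum of $\bar g$ is at most $\ell^{-1}\int\bar g\kappa^g$ plus the variation of $\bar g$ there. By~\eqref{eq:mass}, the expected number of selected pieces is $O(1+\Lambda/(\ell\sigma\eps))$. By~\eqref{eq:pi} and Lemma~\ref{lem:energy}(a), the expected number of copies of $v$ that are read is at most $(\sigma/\theta)\Lambda E=\Lambda E/\eps$. By~\eqref{eq:E} and~\eqref{eq:sym}, the expected number of words read is at most
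\[
O(\Lambda/\eps)\sum_vd(v)(f_x(v)+3\eta)=O(\Lambda/\eps).
\]

\emph{Its success probability.} Let $v$ be heavy for $x$, and let $a_J$ be the expected number of its copies in $J\cap Q$. By the definition of $Q$,
\[
a_J=\sigma\int_{J\cap Q}\bar h\kappa^h\le\sigma\cdot2\theta'\cdot4\Lambda^2\ell=8\Lambda^2.
\]
So $J$ is selected and contains a copy of $v$ with probability at least $\pi_J(1-e^{-a_J})\ge\pi_Ja_J/(9\Lambda^2)$. These events are independent for different pieces. By~\eqref{eq:pi}, Lemma~\ref{lem:energy}(c), and~\eqref{eq:E},
\[
\sum_J\pi_Ja_J\ge\frac\sigma{2\theta}\cdot\frac E{4\Lambda}\ge\frac1{24\Lambda^2}.
\]
Hence $x$ reads the record of $v$ with probability $\Omega(\Lambda^{-4})$.

\emph{Repetition.} A batch of $O(\Lambda^5)$ independent arrays and selections misses a given heavy pair with probability at most $e^{-\Lambda}\le(4m)^{-8}$. For a given seed, with probability at least $1/2$, both the number of pieces and the number of words read from the batch are at most four times their expectations. Build $\lceil\log_2(10n)\rceil$ independent batches. With positive probability, no batch misses a heavy pair, every seed has a batch that meets both cost bounds, and the total space is $O(\Lambda^7\sigma m)=O(sm)$. Fix such an outcome. Each seed reads $O(\Lambda^6(1+1/(\ell\sigma\eps)))$ runs containing $O(\Lambda^6/\eps)$ words, which gives the stated bounds.

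Finally, let $S$ be the set of vertices whose records were read. From these records we can compute the function $\tilde f$ that vanishes outside $S$ and satisfies $M\tilde f=\delta_x$ on $S$. Then $M(f_x-\tilde f)=0$ on $S$, and $0\le f_x-\tilde f\le\eps$ outside $S$. By the maximum principle, these inequalities hold everywhere. So $D\tilde f$ is an $\eps$-approximation.
\end{proof}

\subsection{Coded Storage}
We now show that Theorem~\ref{thm:lower} does not extend to all encodings of linear size. As in Theorem~\ref{thm:succinct}, the query knows the unlabeled graph.

\begin{theorem}\label{thm:code}
Fix one of the three diffusions, $\eps$, and integers $j,b\ge1$. For every graph with $n$ sufficiently large in terms of $\eps$, $j$, and $b$, the labels can be encoded in $b$ blocks of $O_j(n/b)$ words so that every seed recovers the labels of its heavy vertices from $O(\eps^{-1/j})$ blocks.
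\end{theorem}
\begin{proof}
Let $\Delta=\lfloor1/\eps\rfloor$. By~\eqref{eq:sym}, each seed has at most $\Delta$ heavy vertices, and each vertex is heavy for at most $\Delta$ seeds.

Let $q$ be the least power of two with $q^j\ge1/\eps$, and view words, after padding, as vectors over $\mathbb F_q$. We use the Reed--Muller code of polynomials of degree at most $q-2$ on $\mathbb F_q^{j+1}$. It has a set $I$ of $\binom{q+j-1}{j+1}=\Omega_j(q^{j+1})$ positions whose values can be chosen freely. Each position is determined by the other $q-1$ positions on any line through it. For each $a\in I$, fix $\Delta$ lines through $a$. Their other points form a $\Delta\times(q-1)$ array of distinct positions.

For every map $\varphi:\mathbb F_q^{j+1}\to\{1,\dots,b\}$, create the same number of codewords, and store position $a$ of each in block $\varphi(a)$. By symmetry, all blocks have the same size. A \emph{slot} is a codeword together with a position in $I$. We create just enough codewords to have at least $2n$ slots, which takes $O_j(n)$ words for large $n$. The \emph{type} of a slot is the image of its array under $\varphi$. All $Y=b^{\Delta(q-1)}$ types occur equally often.

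Each seed now chooses a row of $q-1$ independent uniformly random blocks. The type of a vertex consists of the rows of the seeds for which it is heavy, padded to $\Delta$ rows with fresh random choices. Each vertex has a uniformly random type, and two types are independent unless their vertices share a seed. So the number of vertices of a given type has mean $n/Y$ and variance at most $n\Delta^2/Y$. For $n>Y^2\Delta^2$, Chebyshev's inequality and a union bound give an outcome in which no type has more than $2n/Y$ vertices.

Put each label in its own slot of the matching type, and fill the unused slots with zero. A seed reads its $q-1$ blocks. For each heavy vertex, they contain the rest of a line through its slot, and interpolation recovers the label.
\end{proof}

Take $T$ to be a large constant times $\log^2(1/\eps)$, and $b$ to be a large constant times $1/\eps$. Then Theorem~\ref{thm:lower} applies with the same block size and space. On its graphs, uncoded layouts need $\eps^{-1}/\polylog(1/\eps)$ reads, while the code needs $O(\eps^{-1/j})$.

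\section{Other Related Work}
The closest earlier work is that of Sarkar and Moore~\cite{SM}, who cluster a disk-resident graph into pages to reduce page faults in personalized PageRank search. Andersen et al.~\cite{AGM} use overlapping clusters to reduce communication in random walks and PageRank, and GraphWalker~\cite{GW} schedules disk reads for large numbers of walks. Nodine et al.~\cite{NGV} prove tradeoffs between replication and page faults for following a path through a graph. Our queries retrieve a set of vertices, which is the setting of Hellerstein et al.~\cite{HKMPS}.

Several ingredients of our upper bounds have precedents. Mehlhorn and Meyer~\cite{MM} group adjacency lists by cutting the Euler tour of a spanning tree, for external-memory breadth-first search. Retaining residual to bound the explored volume is used in active-set methods for PageRank~\cite{CWY,LXYZ}; we apply it to pages. Theorem~\ref{thm:rep} follows the bidirectional principle of Lofgren et al.~\cite{LBG}, in which information from the source meets information from the target. Recovery along lines of a Reed--Muller code is standard, and codes with disjoint recovery sets replace replication in batch codes~\cite{IKOS} and in private information retrieval~\cite{FVY}. The additional step in Theorem~\ref{thm:code} is to align the recovery sets so that one group of blocks serves a whole query.

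\section{Conclusion}
For uncoded layouts and the range~\eqref{eq:range}, we have determined the number of blocks needed by a local PageRank query, up to polylogarithmic factors. In linear space, depth-first order and a small change to PR-Nibble attain the bound, and no other uncoded layout does substantially better in the worst case.

Three questions remain. We do not know whether the runs in Theorem~\ref{thm:rep} can be located within the same bounds when $1\ll s^2\ll\sqrt\alpha/\eps$. For lazy walks and heat kernels we have not given matching uncoded layouts. Finally, our code needs blocks that hold a fixed fraction of the graph, and it is open whether coding helps with much smaller blocks.

\end{document}
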